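\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Mh}{{\mathcal{M}^h}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Recovering the Riemannian Metric from Point Clouds:\\ Exponential Convergence and Exact Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
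A basic question in computational geometry is how accurately a point cloud with fill distance $h$ determines the geodesic distances of a closed submanifold $\MM\subset\RR^D$. For $\MM\in\C^k$, Sober, Ravier and Daubechies obtained a relative error $O(h^{k-1})$ by Manifold Moving Least-Squares (Manifold-MLS), and the best rate known for any method is $O(h^k)$. We construct a version of the Manifold-MLS that does not use the smoothness of $\MM$ and whose metric distortion is at most
\[
\min_{2\le k\le c/h}(Ch)^k\abs{\MM}_k+C\sigma .
\]
Here $\abs{\MM}_k$ bounds the $k$th derivatives of $\MM$, the reach is normalized, $\sigma$ is the noise level, and $c,C$ depend only on $\dim\MM$. On clean samples, the error is therefore $o(h^k)$ for each $\C^k$ manifold, $\exp(-c'h^{-1/\alpha})$ for Gevrey manifolds of order $\alpha$, and $\exp(-c'/h)$ for analytic ones. We prove matching lower bounds for smoothness classes defined by log-convex sequences, including quasi-analytic classes. For finite smoothness and $\dim\MM\ge2$ we also find the exact asymptotic constant of the best worst-case error. For $\C^2$ manifolds of reach at least $\tau$, this error is $(\frac12+o(1))(h/\tau)^2$.
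\end{abstract}

\section{Introduction}

High dimensional data are often modeled as samples of a $d$-dimensional submanifold $\MM$ of $\RR^D$. Neither charts nor a metric tensor come with such data, and all intrinsic quantities must be inferred from the point cloud. The most widely used of these is the geodesic distance $\rho_\MM$. Its accuracy is usually expressed through the fill distance $h$, the largest distance from a point of $\MM$ to the sample.

The classical approach computes shortest paths in a neighborhood graph, for which a relative error of $O(h^{2/3})$ is guaranteed \cite{BSLT,ALG}. Higher orders come from reconstructing the manifold first. Sober, Ravier and Daubechies \cite{SRD} studied the Manifold-MLS approximant $\Mh$ of Sober and Levin \cite{SL}. Their main theorem states that for $\MM\in\C^k$, clean quasi-uniform samples and an interpolatory weight,
\begin{equation}\label{eq:old}
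\rho_\Mh(p_1^h,p_2^h)=\rho_\MM(p_1,p_2)(1+O(h^{k-1})),
\end{equation}
where $p_1^h,p_2^h$ are the projections of $p_1,p_2$ onto $\Mh$.

Other methods have since done better. Arias-Castro and Chau \cite{AC} obtained $O(h^2)$ for $\C^2$ manifolds, with a lower bound of the same order. Aamari, Berenfeld and Levrard \cite{ABL} measure distances in a thin offset of the polynomial patches of \cite{AL}. For $n$ random samples, where $h\asymp(\log n/n)^{1/d}$, their relative error is $O(h^k)$, which is minimax optimal up to logarithms. To our knowledge this remains the best published rate (see also \cite{Taupin}). These works fix $k$ in advance and do not track how the constants depend on it. Thus, they give only algebraic rates, even for a sphere, and they determine the optimal error only in order of magnitude.

The main contribution of this paper is a bound that is uniform in $k$. We let the degree of the Manifold-MLS grow like $1/h$, and show that the resulting projection changes the Riemannian metric by a relative amount of at most $(Ch)^k\abs{\MM}_k$, for all $k\le c/h$ at once (Theorem \ref{thm:main}). Under the assumptions on $\MM$ made in \cite{SRD}, this replaces $O(h^{k-1})$ in \eqref{eq:old} by $o(h^k)$. For analytic $\MM$ it gives
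\[
\rho_\Mh(p_1^h,p_2^h)=\rho_\MM(p_1,p_2)\big(1+O(\exp(-c_\MM/h))\big).
\]
The sample need not be quasi-uniform, and the amplification of noise stays bounded as the degree grows. Theorem \ref{thm:classes} shows that this one method is optimal, up to a constant factor in $h$, on the whole scale from $\C^2$ to analytic classes. On bounded $\C^k$ classes the order $h^k$ cannot be improved, and there Theorem \ref{thm:exact} identifies the leading constant.

Several ingredients are borrowed. Exponential bounds for scattered data approximation of functions go back to Madych and Nelson \cite{MN}. The interior stability of high degree polynomials on equispaced nodes is due to Rakhmanov \cite{Rakh}; the elementary variant that we need combines norming sets \cite{JSW} with restricted range inequalities \cite{MS}. The fact that a normal displacement changes the metric by the order of its size, although its slope is larger, is familiar from surface finite elements \cite{Dziuk,Demlow} and also underlies \cite{AC,ABL}. Finally, the upper bound in Theorem \ref{thm:exact} compares interpolating manifolds as in \cite{AC}, and uses Beurling's idea of restricting a function to a line through its maximum \cite{Beurling}.

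\section{Definitions, Assumptions and the Construction}\label{sec:prelim}

We begin with two facts about least-squares fitting in a flat domain. We then define the approximating manifold and state the results. Unless said otherwise, $c,C$ are positive constants that depend only on $d$ and may change between lines. In particular, they do not depend on $D$, on $k$, or on the degree $m$. We write $\Pi_m^d$ for the polynomials of degree at most $m$ in $d$ variables, $P_H$ for the orthogonal projector onto $H$, and $P^\perp=I-P$. We set $\norm{\DD^kf}=\max_{\norm v=1}\norm{\partial_v^kf}$.

\subsection{Moving Least-Squares of High Degree}

Given $m\ge2$, let
\begin{equation}\label{eq:weight}
a=3200\,mh,\qquad
\omega(x)=\Big(1-\frac{\norm x^2}{a^2}\Big)_+^{m}\Big(1+\frac{\norm x^2}{h^2}\Big)^{-d/2}.
\end{equation}
The least-squares weight will be $\theta_2=\omega^2$. The first factor suppresses the growth of polynomials near the edge of the support. The second keeps the total weight bounded, however large the support is. In the following two lemmas, functions may take values in any Euclidean space. Both are proved in Appendix \ref{app}.

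\begin{lemma}\label{lem:stable}
Let $X=\{x_i\}\subset\RR^d$ be a finite set with $\norm{x_i-x_j}\ge h/2$ for $i\ne j$, such that every point of $\overline B_a(0)$ is within $2h$ of $X$. Then $\sum_i\omega(x_i)^2\le C$, the expression $\norm\phi_X=(\sum_i\norm{(\omega\phi)(x_i)}^2)^{1/2}$ is a norm on $\Pi_m^d$, and for all $\phi\in\Pi_m^d$
\[
\norm{\phi(0)}\le C\norm\phi_X,\qquad
\Big(\sum_i\norm{\DD(\omega\phi)(x_i)}^2\Big)^{1/2}\le \frac Ch\norm\phi_X .
\]
\end{lemma}

\begin{lemma}\label{lem:jackson}
There is $C_0=C_0(d)$ with the following property. Let $2\le k\le m/(8d)$ and $f\in\C^k([-2a,2a]^d)$, and suppose that $\norm{\DD^kf(x)-\DD^kf(x')}\le\Omega$ whenever $\norm{x-x'}\le C_0h$. Then some polynomial $g$ of degree at most $m/2$ satisfies
\[
\norm{f-g}+h\norm{\DD f-\DD g}\le C(C_0h)^k\Omega\quad\text{on }\overline B_a(0).
\]
\end{lemma}

\subsection{The Manifold-MLS Projection}

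The reach of $\MM$ is the largest $\tau$ such that each point at distance less than $\tau$ from $\MM$ has a unique nearest point in $\MM$. It is positive for closed $\C^2$ submanifolds, and we take a lower bound for it as the unit of length.

\subsubsection*{Sampling Assumptions}
\begin{enumerate}
\item $\MM\subset\RR^D$ is a closed connected $d$-dimensional $\C^2$ submanifold of reach at least $1$.
\item $R=\{r_i\}\subset\RR^D$ is finite, and every point of $\MM$ is within $h$ of $R$.
\item Every point of $R$ is within $\sigma$ of $\MM$, where $0\le\sigma\le h^2$.
\end{enumerate}

\begin{definition}
For $\MM\in\C^k$, let $\abs{\MM}_k$ be the supremum of $\norm{\DD^kf(x)}$ over all representations of an open piece of $\MM$ as the graph of a function $f$ over an affine $d$-plane, and over all $x$ with $\norm{\DD f(x)}\le1/4$. If $\MM\notin\C^k$, let $\abs{\MM}_k=\infty$.
\end{definition}

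For $\MM\in\C^k$ this number is finite by compactness. Since the reach bounds the curvature, $\abs{\MM}_2\le2$.

The input of the method is $R,d,h$ and $m$. We first replace $R$ by a maximal $h$-separated subset, so that every point of $\MM$ is now within $2h$ of $R$. The projection is defined on $U=\{r:\dist(r,R)<3h\}\supset\MM$ in two steps.

\medskip\noindent\textbf{Step 1 - the coordinate system}\\
Fix a smooth $\theta_1:[0,\infty)\to[0,1]$ that equals $1$ on $[0,15]$ and $0$ on $[16,\infty)$. Let $\alpha_i(y)$ be proportional to $\theta_1(\norm{r_i-y}/h)$, with $\sum_i\alpha_i=1$, and put
\[
\mu(y)=\sum_i\alpha_i(y)r_i,\qquad \Sigma(y)=\sum_i\alpha_i(y)(r_i-\mu(y))(r_i-\mu(y))^T.
\]
Let $Q(y)$ be the projector onto the $d$ leading eigenvectors of $\Sigma(y)$. Given $r\in U$, find $q=q(r)\in\overline B_{4h}(r)$ such that the range $H=H(r)$ of $Q(q)$ satisfies
\begin{equation}\label{eq:step1}
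r-q\perp H,\qquad q-\mu(q)\in H .
\end{equation}

\noindent\textbf{Step 2 - the polynomial fit}\\
For the samples with $\norm{r_i-q}\le1/20$, write $r_i-q=x_i+y_i$ with $x_i\in H$ and $y_i\in H^\perp$. Among polynomials $H\to H^\perp$, let
\begin{equation}\label{eq:step2}
\pi^*(\cdot\mid r)=\argmin_{\phi\in\Pi_m^d}\sum_i\norm{\phi(x_i)-y_i}^2\theta_2(x_i).
\end{equation}
The projection and the approximating manifold are
\[
\PP(r)=q(r)+\pi^*(0\mid r),\qquad \Mh=\PP(U).
\]

\begin{remark}
The two-step scheme is that of \cite{SL}. We have changed the weight and the degree. We also define Step 1 by a fixed point condition, modeled on the iteration used to implement it in \cite{SL}, instead of by a minimization. Our results concern this version. The constants have not been optimized, and we make no claim about numerical efficiency. At the largest admissible degree, each fit uses the samples in a ball of radius comparable to the unit of length.
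\end{remark}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
There is $C_*=C_*(d)$ such that the following holds under the Sampling Assumptions, for every degree $16d\le m\le1/(C_*h)$. The map $\PP$ is well defined, $\PP\circ\PP=\PP$, and $\PP|_\MM$ is a $\C^2$ embedding with image $\Mh$. Let
\begin{equation}\label{eq:eps}
\varepsilon=\min_{2\le k\le m/(8d)}(C_*h)^k\abs{\MM}_k+C_*\sigma .
\end{equation}
Then, for all $p,p_1,p_2\in\MM$ and $v\in T_p\MM$,
\[
\norm{\PP(p)-p}\le\varepsilon,\qquad (1-\varepsilon)\norm v\le\norm{\DD\PP(p)v}\le(1+\varepsilon)\norm v,
\]
\[
\abs{\rho_\Mh(\PP(p_1),\PP(p_2))-\rho_\MM(p_1,p_2)}\le\varepsilon\,\rho_\MM(p_1,p_2).
\]
For a fixed $\MM\in\C^k$, the factor $\abs{\MM}_k$ in \eqref{eq:eps} can be replaced by one that tends to $0$ with $h$.
\end{theorem}

\begin{corollary}\label{cor:rates}
Let $\sigma=0$ and $m=\lfloor1/(C_*h)\rfloor$. As $h\to0$, the relative error in the Riemannian metric and in all geodesic distances is
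\begin{enumerate}
\item $o(h^k)$, if $\MM\in\C^k$ with $k\ge2$;
\item $O(\exp(-(CAh)^{-1/\alpha}))$, if $\abs{\MM}_k\le A^k(k!)^\alpha$ for all $k\ge2$, where $A,\alpha\ge1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim is contained in Theorem \ref{thm:main}. For the second, take $k=\lfloor(16dC_*Ah)^{-1/\alpha}\rfloor$. For small $h$ we have $2\le k\le m/(8d)$, and $\varepsilon\le(C_*Ahk^\alpha)^k\le16^{-k}$.
\end{proof}

By the implicit function theorem and compactness, the second item applies to every closed analytic submanifold with $\alpha=1$, and to every closed Gevrey submanifold of order $\alpha$ (see \cite{Komatsu}).

\begin{remark}
If the noise is small but exceeds $h^2$, one may run the method with $\sqrt\sigma$ in place of $h$, which gives $\varepsilon\le C\sigma$. Two concentric spheres at distance $\sigma$ show that an error of order $\sigma$ is unavoidable. Theorem \ref{thm:main} also applies to random samples, as it requires only a bound on their fill distance. For MLS of functions under random sampling, see \cite{TAS}.
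\end{remark}

We next compare with all possible methods. For a class $\mathfrak M$ of manifolds satisfying Assumption 1, define
\[
\err(\mathfrak M,h)=\inf_{\hat\rho}\ \sup\Big|\frac{\hat\rho(R,r,r')}{\rho_\MM(r,r')}-1\Big|.
\]
The infimum is over all functions $\hat\rho$. The supremum is over $\MM\in\mathfrak M$, finite sets $R\subset\MM$ of fill distance at most $h$, and distinct $r,r'\in R$. Given the data, the best answer is the harmonic mean of the infimum and supremum of the distances consistent with them. Hence,
\begin{equation}\label{eq:twopoint}
\err(\mathfrak M,h)=\sup\frac{\abs{\rho_\MM(r,r')-\rho_{\MM'}(r,r')}}{\rho_\MM(r,r')+\rho_{\MM'}(r,r')},
\end{equation}
where $\MM,\MM'\in\mathfrak M$ share a sample $R\ni r,r'$ of fill distance at most $h$ in each.

Let $N=(N_k)_{k\ge0}$ be a sequence with $N_0=1$ and nondecreasing ratios $N_{k+1}/N_k$. We allow $N_k=\infty$ from some index $k\ge3$ on, which corresponds to finite smoothness. Put
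\[
\mathfrak M(N)=\{\MM:\abs{\MM}_k\le k!\,N_k\text{ for all }k\ge2\},\qquad
\Theta_N(t)=\min_{k\ge2}t^kk!\,N_k .
\]

\begin{theorem}\label{thm:classes}
There is $A_0=A_0(d)$ such that if $N_1\ge A_0$, then for all sufficiently small $h$
\[
\Theta_N(c_1h)\le\err(\mathfrak M(N),h)\le\Theta_N(Ch),
\]
where $c_1>0$ depends only on $d$ and $N_2$. The upper bound is attained by the Manifold-MLS with $m=\lfloor1/(C_*h)\rfloor$, which does not depend on $N$.
\end{theorem}

In particular, the power $h^{-1/\alpha}$ in Corollary \ref{cor:rates} is optimal.

To state the exact constant, let $f_p$ be the function whose graph over $p+T_p\MM$ is $\MM$ near $p$. Let $\mathfrak B_k(L)$ consist of the $\C^k$ manifolds that satisfy Assumption 1 and have $\norm{\DD^jf_p(0)}\le L$ for all $p$ and $2\le j\le k$. Thus $\mathfrak B_2(1)$ contains all manifolds satisfying Assumption 1. Let $K_k=\frac4\pi\sum_{j\ge0}(-1)^{j(k+1)}(2j+1)^{-k-1}$ be the Favard constant.

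\begin{theorem}\label{thm:exact}
Fix $D>d\ge2$. Suppose that $k=2$ and $L=1$, or that $k\ge3$ and $L\ge L_0$, for a suitable $L_0=L_0(k)$. Then
\[
\lim_{h\to0}\frac{\err(\mathfrak B_k(L),h)}{h^k}=K_k\Big(\frac2\pi\Big)^kL .
\]
For $k=2,3,4$ the limit is $1/2$, $L/3$ and $5L/24$, respectively.
\end{theorem}

The constant in Theorem \ref{thm:exact} is attained by the abstract rule behind \eqref{eq:twopoint}. For the Manifold-MLS we claim only the order. The three theorems are proved in Sections \ref{sec:main}, \ref{sec:classes} and \ref{sec:exact}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

By taking $C_*$ large, we may assume that $h$ is smaller than any given constant depending on $d$, and that $a\le1/(50\sqrt d)$.

\subsection{The Moving Coordinate System}

Write $T_p$ for the projector onto $T_p\MM$. By \cite[Theorem 4.18]{Federer}, the reach is at least $1$ if and only if
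\begin{equation}\label{eq:federer}
\norm{T_p^\perp(p'-p)}\le\tfrac12\norm{p'-p}^2\qquad\text{for all }p,p'\in\MM .
\end{equation}
In that case, it is shown in \cite{BLW} that for $\norm{p-p'}<2$
\begin{equation}\label{eq:blw}
\norm{T_p-T_{p'}}\le\norm{p-p'},\qquad \rho_\MM(p,p')\le2\arcsin(\norm{p-p'}/2).
\end{equation}

\begin{lemma}\label{lem:chart}
Let $p\in\MM$ and $\norm{P_H-T_p}\le1/10$. Then
\[
\norm{P_H(p''-p')}\ge0.9\norm{p''-p'}\qquad\text{for }p',p''\in\MM\cap\overline B_{1/10}(p).
\]
The set $\MM\cap B_{1/10}(p)$ is the graph of a function $f$ over an open subset of $p+H$ that contains the open ball of radius $0.09$ around $p$, and $\norm{\DD f}\le1/4$.
\end{lemma}
\begin{proof}
By \eqref{eq:blw}, $\norm{P_H-T_{p'}}\le0.2$. By \eqref{eq:federer}, it follows that $\norm{P_H^\perp(p''-p')}\le0.3\norm{p''-p'}$. This proves the inequality and the slope bound, and shows that $P_H$ is an injective local diffeomorphism on $\MM\cap B_{1/10}(p)$. Points of $\MM\cap\partial B_{1/10}(p)$ project outside the open ball of radius $0.09$. So the image is both open and closed in that ball, and contains it.
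\end{proof}

Since $\sigma\le h^2$, it follows that the samples in $B_{0.08}(p)$ have $h/2$-separated projections onto $H$.

\begin{lemma}\label{lem:frame}
For each $r\in U$, Step 1 has a unique solution, which depends smoothly on $r$. If $p$ is the point of $\MM$ nearest to $r$, then
\[
\norm{q-p}\le Ch^2,\qquad\norm{P_H-T_p}\le Ch,\qquad\norm{\DD q}+\norm{\DD P_H}\le C .
\]
Furthermore, every $r'\in U\cap\overline B_{4h}(q)$ with $r'-q\perp H$ has the same coordinate system as $r$.
\end{lemma}
\begin{proof}
We have $\norm{r-p}\le3h+h^2$. Let $y\in\overline B_{4h}(r)\subset B_{8h}(p)$. The samples with positive weight lie in $B_{24h}(p)$. By separation there are at most $C$ of them, and by \eqref{eq:federer} they satisfy $\norm{T_p^\perp(r_i-p)}\le Ch^2$. Thus, with $z_i=r_i-\mu$,
\[
\norm{z_i}+\norm{\mu-p}\le Ch,\qquad\norm{T_p^\perp z_i}+\norm{T_p^\perp(\mu-p)}\le Ch^2,\qquad\norm{T_p^\perp\Sigma}\le Ch^3 .
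\]
Let $v\in T_p\MM$ be a unit vector. The two points of $\MM$ above $p\pm3hv$ each have a sample within $2h$. These samples lie within $14h$ of $y$, so their weights are at least $c$. Their $v$-coordinates differ by at least $2h$. Hence $v^T\Sigma v\ge ch^2$.

It follows that $\Sigma$ has $d$ eigenvalues that are at least $ch^2$, and that the others are at most $Ch^3$. In particular, $Q$ is smooth. A leading unit eigenvector $v$ with eigenvalue $\lambda$ satisfies $\norm{T_p^\perp v}=\lambda^{-1}\norm{T_p^\perp\Sigma v}\le Ch$. Therefore $\norm{Q-T_p}\le Ch$ and $\norm{Q^\perp z_i}\le Ch^2$.

Let a dot denote differentiation in $y$ along a unit vector. We have $\sum\abs{\dot\alpha_i}\le C/h$, $\dot\mu=\sum\dot\alpha_iz_i$ and $\dot\Sigma=\sum\dot\alpha_iz_iz_i^T$. Consequently,
\[
\norm{Q^\perp\dot\mu}\le Ch,\qquad\norm{Q^\perp\dot\Sigma}\le Ch^2 .
\]
The symmetric matrix $\dot Q$ maps the range of $Q$ into its kernel, and the kernel into the range. Differentiating $\Sigma Q=Q\Sigma$ gives $(\lambda-\Sigma)\dot Qv=Q^\perp\dot\Sigma v$ for each leading eigenvector $v$. The spectral gap now yields $\norm{\dot Q}\le C$.

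Condition \eqref{eq:step1} says that $q$ is a fixed point of $F_r(y)=\mu(y)+Q(y)(r-\mu(y))$. Since $T_p(r-p)=0$,
\[
\norm{F_r(y)-p}=\norm{Q(r-p)+Q^\perp(\mu-p)}\le Ch^2,\qquad
\norm{\dot F_r}=\norm{Q^\perp\dot\mu+\dot Q(r-\mu)}\le Ch .
\]
So $F_r$ is a contraction of $\overline B_{4h}(r)$ into its interior. Its unique fixed point is smooth in $r$ by the implicit function theorem, with $\norm{\DD q}\le2$. This gives the stated bounds. The last claim follows from uniqueness, because $q$ also solves \eqref{eq:step1} for $r'$.
\end{proof}

\paragraph{The fit is well posed:}
By Lemmas \ref{lem:chart} and \ref{lem:frame}, near $q$ the manifold consists of the points $q+x+f(x)$, $x\in H$, with $\norm{f(0)}\le Ch^2$. The point $q+f(0)\in\MM$ has the same coordinate system as $r$. It therefore suffices to study $\PP$ on $\MM$, and $\PP(U)=\PP(\MM)$.

The sites $x_i$ of Step 2 are $h/2$-separated. Each $x\in\overline B_a(0)$ is within $2h$ of a site, because $q+x+f(x)$ is within $2h$ of a sample. So Lemma \ref{lem:stable} applies, and \eqref{eq:step2} has a unique solution. By Lemma \ref{lem:chart}, samples with $1/25\le\norm{r_i-q}\le1/15$ have $\norm{P_H(r_i-q)}>a$. Hence the cutoff at $1/20$ creates no discontinuity, and $\PP\in\C^2$ because $\theta_2\in\C^2$. Finally, the slope bound gives
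\begin{equation}\label{eq:noise}
\norm{y_i-f(x_i)}\le2\sigma\qquad\text{if }\norm{x_i}\le a .
\end{equation}

\subsection{The Projection Is Nearly an Isometry}

Let $\Omega_k$ be the supremum of $\norm{\DD^kf(x)-\DD^kf(x')}$ over all charts of Lemma \ref{lem:chart} and all $x,x'$ within $0.05$ of the center with $\norm{x-x'}\le C_0h$. Set $\Omega_k=\infty$ if $\MM\notin\C^k$. Then $\Omega_k\le2\abs{\MM}_k$. For fixed $\MM\in\C^k$ we have $\Omega_k\to0$ as $h\to0$, since $\DD^kf(x)$ is continuous on the compact set of triples $(p,H,x)$. Define
\begin{equation}\label{eq:E}
E=\min_{2\le k\le m/(8d)}(C_0h)^k\Omega_k+\sigma .
\end{equation}
The choice $k=2$ shows that $E\le Ch^2$. We prove the theorem with $CE$ in place of $\varepsilon$, which covers its last assertion as well.

To differentiate $\PP$ we have to account for the motion of the coordinate system. The key observation is that an infinitesimal rigid motion turns the graph of a polynomial of degree at most $m/2$ into the graph of a polynomial of degree at most $m$, which the fit still reproduces.

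\begin{lemma}\label{lem:deriv}
Let $e(p)=\PP(p)-p$ for $p\in\MM$. Then $e(p)\perp H(p)$, and for all unit $v\in T_p\MM$
\[
\norm{e(p)}\le CE,\qquad\norm{\partial_ve(p)}\le CE/h .
\]
\end{lemma}
\begin{proof}
The orthogonality follows from \eqref{eq:step1}. Let $p(t)$ be a curve in $\MM$ with $p(0)=p$ and $\dot p(0)=v$. Denote its coordinate systems by $(q(t),H(t))$, and put $H=H(0)$ and $P(t)=P_{H(t)}$. The solution of $\dot G=(\dot PP-P\dot P)G$, $G(0)=I$, is orthogonal and maps $H$ onto $H(t)$. We use the moving coordinates
\[
A_t(z)=G(t)^T(z-q(t))\in H\oplus H^\perp,\qquad (x_i(t),y_i(t))=A_t(r_i).
\]
From here on, dots are derivatives at $t=0$, and an omitted argument means $t=0$. We have $\dot A(z)=\xi(A_0(z))$, where $\xi(w)=\dot G^Tw-\dot q$. By Lemma \ref{lem:frame}, $\norm{\dot G}+\norm{\dot q}\le C$. In particular, $\norm{\dot x_i}\le C$. Write $\xi=(\xi^\top,\xi^\perp)$ for the components in $H\oplus H^\perp$.

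\emph{A moving comparison polynomial.} Let $f$ be the graph function over $q(0)+H$. Lemma \ref{lem:jackson} gives $g$ of degree at most $m/2$ with
\begin{equation}\label{eq:fg}
\norm{f-g}+h\norm{\DD f-\DD g}\le CE\quad\text{on }\overline B_a(0),
\end{equation}
and so $\norm{\DD g}\le1$ there. Define
\[
\tilde g(x)=\xi^\perp(x,g(x))-\DD g(x)\,\xi^\top(x,g(x)),\qquad g_t=g+t\tilde g .
\]
As $\xi$ is affine, $g_t\in\Pi_m^d$. The residuals $\zeta_i(t)=y_i(t)-g_t(x_i(t))$ satisfy
\[
\dot\zeta_i=\big[\xi^\perp(x_i,y_i)-\xi^\perp(x_i,g(x_i))\big]-\DD g(x_i)\big[\xi^\top(x_i,y_i)-\xi^\top(x_i,g(x_i))\big].
\]
By \eqref{eq:noise} and \eqref{eq:fg}, we obtain
\begin{equation}\label{eq:res}
\norm{\zeta_i}+\norm{\dot\zeta_i}\le CE\qquad\text{if }\norm{x_i}\le a .
\end{equation}
The other sites play no role below, since $\omega$ and $\DD\omega$ vanish there.

\emph{The fit of the residuals.} Write the solution of \eqref{eq:step2} at $p(t)$, in the moving coordinates, as $g_t+\psi_t$. For every $\phi\in\Pi_m^d$, the normal equations read
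\begin{equation}\label{eq:normal}
\sum_i\big\langle(\omega\psi_t)(x_i(t))-\omega(x_i(t))\zeta_i(t),\ (\omega\phi)(x_i(t))\big\rangle=0 .
\end{equation}
Taking $t=0$ and $\phi=\psi_0$, and using \eqref{eq:res} and $\sum\omega(x_i)^2\le C$, we get $\norm{\psi_0}_X\le CE$. Differentiating \eqref{eq:normal} gives
\begin{align*}
\sum_i\langle(\omega\dot\psi)(x_i),(\omega\phi)(x_i)\rangle
={}&\sum_i\big\langle\omega(x_i)\dot\zeta_i+(\DD\omega(x_i)\dot x_i)\zeta_i-\DD(\omega\psi_0)(x_i)\dot x_i,\ (\omega\phi)(x_i)\big\rangle\\
&+\sum_i\big\langle\omega(x_i)(\zeta_i-\psi_0(x_i)),\ \DD(\omega\phi)(x_i)\dot x_i\big\rangle .
\end{align*}
Apply the Cauchy--Schwarz inequality, and then Lemma \ref{lem:stable} to $\psi_0$, to $\phi$ and to the constant $1$. The right-hand side is at most $CEh^{-1}\norm\phi_X$. The choice $\phi=\dot\psi$ yields $\norm{\dot\psi}_X\le CE/h$. By Lemma \ref{lem:stable} again,
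\begin{equation}\label{eq:psi}
\norm{\psi_0(0)}\le CE,\qquad\norm{\dot\psi(0)}\le CE/h .
\end{equation}

\emph{The value at the origin.} By \eqref{eq:step1}, $A_t(p(t))=(0,y(t))$ with $y(0)=f(0)$. Differentiating, $(0,\dot y)=\xi(0,f(0))+v$. The vector $v$ is tangent to the graph of $f$, so
\[
\dot y=\xi^\perp(0,f(0))-\DD f(0)\,\xi^\top(0,f(0)).
\]
Thus \eqref{eq:fg} gives $\norm{y(0)-g(0)}\le CE$ and $\norm{\dot y-\tilde g(0)}\le CE/h$. Together with \eqref{eq:psi} and
\[
e(p(t))=G(t)\big(\psi_t(0)+g_t(0)-y(t)\big),
\]
this proves the lemma.
\end{proof}

The derivative of $e$ has lost a factor of $h$. The metric does not lose it, because this derivative is almost normal to $\MM$.

\begin{corollary}\label{cor:iso}
For every unit $v\in T_p\MM$ we have $\big|\norm{\DD\PP(p)v}^2-1\big|\le CE$.
\end{corollary}
\begin{proof}
Differentiating $P_He=0$ along $v$ gives $\norm{P_H\partial_ve}=\norm{(\partial_vP_H)e}\le CE$. By Lemma \ref{lem:frame}, $\norm{P_H^\perp v}\le Ch$. Now
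\[
\norm{v+\partial_ve}^2-1=2\langle v,P_H\partial_ve\rangle+2\langle P_H^\perp v,\partial_ve\rangle+\norm{\partial_ve}^2 .
\]
The three terms are bounded by $CE$, $Ch\cdot E/h$ and $CE^2/h^2$, and $E\le Ch^2$.
\end{proof}

\subsection{From the Metric to Geodesic Distances}

Suppose that $\PP(p)=\PP(p')$ for $p,p'\in\MM$. By Lemma \ref{lem:deriv}, $\norm{p-p'}\le Ch^2$, and then \eqref{eq:blw} gives
\[
\norm{p-p'}=\norm{e(p)-e(p')}\le Ch\,\rho_\MM(p,p')\le Ch\norm{p-p'} .
\]
Hence $p=p'$. By Corollary \ref{cor:iso} and compactness, $\PP|_\MM$ is a $\C^2$ embedding, and we have seen that its image is $\Mh$. The point $\PP(r)$ lies within $Ch^2$ of both $\MM$ and $q(r)$, and $\PP(r)-q(r)\perp H(r)$. By Lemma \ref{lem:frame}, $\PP(\PP(r))=\PP(r)$.

Finally, $\PP$ is a bijection between the paths from $p_1$ to $p_2$ in $\MM$ and the paths from $\PP(p_1)$ to $\PP(p_2)$ in $\Mh$. By Corollary \ref{cor:iso}, it multiplies each length by a factor in $[1-CE,1+CE]$. Taking infima completes the proof of Theorem \ref{thm:main}.\qed

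\section{Proof of Theorem \ref{thm:classes}}\label{sec:classes}

Let $k_0$ attain the minimum in $\Theta_N(t)$. Comparing with the neighboring indices gives
\begin{equation}\label{eq:k0}
t(k_0+1)N_{k_0+1}\ge N_{k_0},\qquad\text{and}\qquad tk_0\le1/N_1\ \text{ if }k_0\ge3 .
\end{equation}
For $t=16dC_*h$ and small $h$, this shows that $k_0\le m/(8d)$. The upper bound then follows from Theorem \ref{thm:main}.

For the lower bound we cannot use bump functions, as the class may be quasi-analytic. Instead, we deform a sphere by a polynomial that vanishes on the sample.

\paragraph{The two manifolds:}
Let $\Sp\subset\RR^{d+1}\subset\RR^D$ be the sphere of radius $2$ about the origin. Take any $R\subset\Sp$ with fill distance at most $h/2$ and $\#R\le Ch^{-d}$. Choose an integer $\lambda\in[1/h,C/h]$ with $\binom{\lambda+d}d>\#R$. By counting dimensions, there is a homogeneous polynomial $u$ of degree $\lambda$ on $\RR^{d+1}$ with $u|_R=0$ and $\max_\Sp\abs u=1$.

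Kellogg's inequality \cite{Kellogg} states that, on the unit ball, the gradient of a homogeneous polynomial is bounded by its degree times its maximum modulus. By iteration, all $j$th derivatives of $u$ along real unit vectors are at most $(\lambda/2)^j$ on $\overline B_2(0)$. Summing the Taylor series,
\begin{equation}\label{eq:growth}
\abs{u(z+w)}\le\exp(\lambda\norm w),\qquad z\in\Sp,\ w\in\mathbb C^{d+1}.
\end{equation}
Let $\eta>0$ be small in terms of $d$ and $N_2$. Put $t=\eta/\lambda$, let $k_0$ be as above, and define
\[
\delta=\eta\,2^{-k_0}\Theta_N(t),\qquad\Phi(z)=(1-\delta u(z)^2)z,\qquad\MM=\Phi(\Sp).
\]
Then $\delta\ge\eta\Theta_N(t/2)$ and $\delta\lambda^2\le\eta^3N_2$. The set $R$ lies in $\MM$, with fill distance at most $h/2+2\delta\le h$. On $\overline B_2(0)$ we have $\norm{\DD^j(\Phi-I)}\le C\delta\lambda^j$ for $j\le2$. So $\Phi|_\Sp$ is an embedding, and by Taylor's formula
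\[
\dist\big(\Phi(z')-\Phi(z),T_{\Phi(z)}\MM\big)\le(\tfrac14+C\delta\lambda^2)\norm{z'-z}^2\le\tfrac12\norm{\Phi(z')-\Phi(z)}^2
\]
for $z,z'\in\Sp$. By \eqref{eq:federer}, $\MM$ has reach at least $1$.

\paragraph{Both belong to the class:}
Let $z_0\in\Sp$, and let $H$ be a $d$-plane with $\norm{P_H-P_{T_{z_0}\Sp}}\le1/2$. This includes every plane over which $\Sp$ at $z_0$, or $\MM$ at $\Phi(z_0)$, has slope at most $1/4$. Let $\varphi_0$ and $\varphi_1$ be the graph parametrizations of $\Sp$ and $\MM$ over $H$, with $\varphi_0(0)=z_0$ and $\varphi_1(0)=\Phi(z_0)$. We have to show that $\norm{\DD^k\varphi_i(0)}\le k!N_k$ for $k\ge2$.

By the analytic inverse function theorem and compactness, $\varphi_0$ extends holomorphically to a complex ball of radius $\varrho_0$, on which $\norm{\varphi_0}+\norm{\DD\varphi_0}\le C$. Here $\varrho_0$ depends only on $d$, because $\Sp$ and $H$ span at most $2d+1$ dimensions. For large $A_0$, Cauchy's estimate gives
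\begin{equation}\label{eq:sphere}
\norm{\DD^k\varphi_0(0)}\le Ck!\varrho_0^{-k}\le\tfrac12k!N_1^k\le\tfrac12k!N_k .
\end{equation}

Fix $k$, and set $j=\min(k,k_0)$ and $\varrho=t(j+1)$. By \eqref{eq:k0}, $\varrho\le\max(3t,2/N_1)<\varrho_0/3$. Let $\Psi=(\Phi-I)\circ\varphi_0-(\Phi-I)(z_0)$. On the complex ball of radius $3\varrho$, \eqref{eq:growth} gives, for small $\eta$,
\[
\norm\Psi\le C\delta\exp(C\eta(j+1))\le C\eta\Theta_N(t)=:B .
\]
Since $B\le C\eta N_2t^2\le\varrho/2$, Cauchy's estimate shows that $\norm{\DD\Psi}\le1/2$ on the ball of radius $2\varrho$. By contraction, for $\norm x\le\varrho$ the equation $x'+P_H\Psi(x')=x$ has a solution with $\norm{x'-x}\le B$, holomorphic in $x$. We have $\varphi_1(x)=\Phi(\varphi_0(x'))$, so $\norm{\varphi_1-\varphi_0}\le CB$ on this ball. Hence
\[
\norm{\DD^k(\varphi_1-\varphi_0)(0)}\le C\eta\,k!\varrho^{-k}\Theta_N(t)\le C\eta\,k!\varrho^{j-k}N_j ,
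\]
where we used $\Theta_N(t)\le t^jj!N_j\le\varrho^jN_j$. If $k\le k_0$, then $j=k$. If $k>k_0$, then \eqref{eq:k0} and the monotonicity of the ratios give $\varrho^{j-k}N_j\le N_k$. In both cases the bound is at most $\frac12k!N_k$ for small $\eta$. With \eqref{eq:sphere}, this shows that $\Sp,\MM\in\mathfrak M(N)$.

\paragraph{Their distances differ:}
Choose $z_*\in\Sp$ with $\abs{u(z_*)}=1$. Then $u^2\ge1/4$ on $\Sp\cap B_{1/\lambda}(z_*)$. Take $r\in R$ within $h/2$ of $z_*$. Follow the great circle from $r$ through $z_*$ for a length $\Lambda h$, and take $r'\in R$ within $h/2$ of the endpoint. The shortest arc $\gamma$ from $r$ to $r'$ makes an angle of at most $C/\Lambda$ with this circle at $r$. It therefore passes within $Ch/\Lambda\le1/(2\lambda)$ of $z_*$, if $\Lambda=\Lambda(d)$ is large. So the mean of $u^2$ over $\gamma$ is at least $c$.

With $\gamma$ at unit speed, $\Phi\circ\gamma$ has speed at most $1-\delta u^2+C\delta^2\lambda^2$, since $\gamma\perp\dot\gamma$. For small $\eta$ we conclude that
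\[
\rho_\MM(r,r')\le(1-c\delta)\rho_\Sp(r,r').
\]
By \eqref{eq:twopoint}, $\err(\mathfrak M(N),h)\ge c\eta\Theta_N(t/2)$. Since $\Theta_N(bt)\le b\Theta_N(t)$ for $0<b\le1$, the prefactor can be absorbed into the argument.\qed

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

In this section, constants may depend on $k,L,d,D$. Let $\mathcal E_k$ be the Euler perfect spline, shifted to be even. It satisfies $\mathcal E_k(t+\pi)=-\mathcal E_k(t)$ and $\abs{\mathcal E_k^{(k)}}=1$ almost everywhere. On $[0,\pi]$ it decreases from $K_k$ to $-K_k$ and vanishes at $\pi/2$.

Kolmogorov's comparison theorem \cite[Chapter 3]{Korn} states the following. If $W:\RR\to[-K_k,K_k]$ has a $1$-Lipschitz derivative of order $k-1$, then $\abs{W'(t)}\le\abs{\mathcal E_k'(t')}$ whenever $W(t)=\mathcal E_k(t')$. Hence $(\mathcal E_k|_{[0,\pi]})^{-1}\circ W$ is $1$-Lipschitz, and
\begin{equation}\label{eq:kolm}
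W(0)=K_k\quad\Longrightarrow\quad W(t)>0\ \text{ for }\abs t<\pi/2 .
\end{equation}

\subsection{The Upper Bound}

Consider any sequence of pairs $\MM,\MM'\in\mathfrak B_k(L)$ as in \eqref{eq:twopoint}, with $h\to0$. Let $\Delta=\max_{\MM'}\dist(\cdot,\MM)\le h$. We claim that
\begin{equation}\label{eq:Delta}
\Delta\le\big(2LK_k(2/\pi)^k+o(1)\big)h^k .
\end{equation}
We may assume that $\Delta>0$. Let the maximum be attained at $p'=p+\Delta\nu$, where $p\in\MM$ is nearest to $p'$ and $\nu$ is a unit normal at $p$.

For a unit $v\in T_{p'}\MM'$, some point of $\MM'$ equals $p'+\sqrt h\,v+O(h)$. So does some point of $R\subset\MM$, and then \eqref{eq:federer} gives $\norm{T_p^\perp v}=O(\sqrt h)$. By Lemma \ref{lem:chart}, $\MM$ and $\MM'$ are locally the graphs of functions $f$ and $\bar f$ over $p+T_p\MM$. By \eqref{eq:blw}, their slopes are $o(1)$ for $\norm x\le2h^{1/(2k)}$. For $\norm x\le h^{1/(2k)}$ this implies
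\begin{equation}\label{eq:diff}
\norm{\bar f-f}\le(1+o(1))\Delta,\qquad\norm{\DD^k(\bar f-f)}\le2L+o(1).
\end{equation}
The first bound holds because $(x,\bar f(x))$ is within $\Delta$ of the graph of $f$, whose slope is $o(1)$. For the second, note that the $k$th derivative of a graph function at a point $z$ of the manifold is a continuous function of its slope and of the derivatives $\DD^jf_z(0)$, $j\le k$. The latter range over a compact set, and at slope zero the value is $\DD^kf_z(0)$.

A sample within $h$ of $p$ lies on both graphs. Thus $(\bar f-f)(h'v)=0$ for some unit $v\in T_p\MM$ and $0<h'\le h$. Put $b=(\Delta/(2LK_k))^{1/k}=O(h^{1/k})$ and
\[
W_h(t)=\frac{\langle(\bar f-f)(btv),\nu\rangle}{2Lb^k}.
\]
Then $W_h(0)=K_k$ and $W_h(h'/b)=0$. By \eqref{eq:diff}, $\abs{W_h}\le K_k+o(1)$ and $\abs{W_h^{(k)}}\le1+o(1)$ on intervals that exhaust $\RR$. The intermediate derivatives are then locally bounded as well. If $\liminf h'/b<\pi/2$, the Arzel\`a--Ascoli theorem produces a limit that contradicts \eqref{eq:kolm}. So $b\le(2/\pi+o(1))h$, which is \eqref{eq:Delta}.

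The nearest point projection onto $\MM$ is $(1-\Delta)^{-1}$-Lipschitz on the $\Delta$-neighborhood of $\MM$ \cite[Theorem 4.8(8)]{Federer}, and it fixes $R$. Therefore $\rho_\MM(r,r')\le\rho_{\MM'}(r,r')/(1-\Delta)$. The same argument applies with $\MM$ and $\MM'$ exchanged. Hence the quotient in \eqref{eq:twopoint} is at most $(LK_k(2/\pi)^k+o(1))h^k$.

\subsection{The Lower Bound}

We corrugate a hypersurface with an Euler spline, so that the ridges run in a direction of almost maximal curvature. Fix a small $\eta>0$. The $O$ and $o$ terms below may depend on it.

\paragraph{The base manifold:}
Fix a smooth closed convex plane curve of curvature at most $1$ that contains an arc of the parabola $x_2=-x_1^2/2$ around its vertex. To obtain one, prescribe the radius of curvature as a smooth $\pi$-periodic function of the normal angle $\vartheta$ that is at least $1$ and equals $\cos^{-3}\vartheta$ near $0$. By Blaschke's rolling theorem, its reach is at least $1$. Dilate it by $1/(1-\eta)$. Let $\gamma=(\gamma_1,\gamma_2)$ be the arc-length parametrization starting at the vertex, with inner normal $\nu(s)$ and curvature $\kappa(s)$, so that $\kappa(0)=1-\eta$. Define
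\[
\MM_0=\big\{((\Lambda+\gamma_1(s))w,\ \gamma_2(s)):s\in\RR,\ w\in\RR^d,\ \norm w=1\big\}\subset\RR^{d+1}.
\]
For large $\Lambda$ its reach is at least $1/(1-\eta)$, since nearest points lie in the same meridian half-plane. We use local coordinates $(s,y)\in\RR\times\RR^{d-1}$, where $w=((1-\norm y^2/\Lambda^2)^{1/2},y/\Lambda)$. They are orthonormal at $p_0=(0,0)$, and the second fundamental form there is $(1-\eta)ds^2$.

As $\Lambda\to\infty$, $\MM_0$ converges locally smoothly, up to rigid motions, to the cylinder over $\gamma$. For $k\ge3$ we can therefore fix $\Lambda$ so that
\[
\norm{\DD^kf_{p_0}(0)}\le\eta/2,\qquad\norm{\DD^jf_p(0)}\le L_0-1\quad(p\in\MM_0,\ 2\le j\le k).
\]
Here $L_0$ depends only on $k$, because the dilation decreases these derivatives.

\paragraph{The perturbation:}
Convolving $\mathcal E_k$ with a narrow even mollifier gives a smooth $\phi$ with $\abs{\phi^{(k)}}\le1$, $\phi(0)\ge(1-\eta)K_k$, and zeros at $\pi/2+\pi\mathbb Z$. Let $\chi:\RR^d\to[0,1]$ be smooth, supported in $B_1(0)$ and equal to $1$ on $B_{1-\eta}(0)$. Put
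\[
b=(1-\eta)\frac{2h}\pi,\qquad\ell=\sqrt h,\qquad u(s,y)=(1-\eta)Lb^k\phi(y_1/b)\,\chi((s,y)/\ell).
\]
Let $\MM_\pm$ be obtained from $\MM_0$ by replacing $\gamma$ with $\gamma\pm u\nu$. We have $\DD^ju=O(h^{k-j})$ for $j<k$, and
\[
\DD^ku=(1-\eta)L\chi\,\phi^{(k)}\,dy_1^k+O(\sqrt h).
\]
The derivative $\DD^jf_p(0)$ is a smooth function of the derivatives of a parametrization up to order $j$, and the highest of these enters linearly through its normal component. So the derivatives of order $j<k$ change by $o(1)$. In the modified region, the derivative of order $k$, measured along the normal, is $\DD^kf_{p_0}(0)\pm\DD^ku+o(1)$.

For $k\ge3$ its norm is at most $\eta/2+(1-\eta)L+o(1)\le L$. For $k=2$ it is, up to $o(1)$, a diagonal form with entries of modulus at most $1-\eta$. In both cases, $\MM_\pm$ has principal curvatures at most $1-\eta/2$ in modulus. Taylor's formula along geodesics then gives \eqref{eq:federer} for pairs whose intrinsic distance is below a constant depending on $\eta$. For the other pairs, \eqref{eq:federer} follows from the $\C^1$ convergence to $\MM_0$, whose reach exceeds $1$. Thus $\MM_\pm\in\mathfrak B_k(L)$ for small $h$.

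The set $Z=\{u=0\}$ lies in both manifolds, and every point of $\MM_\pm$ is within $(1+o(1))\pi b/2=(1-\eta+o(1))h$ of it. Let $R$ be a finite $(\eta h/2)$-net of $Z$ that contains $r=(-\ell,0)$ and $r'=(\ell,0)$. It has fill distance at most $h$ in both manifolds.

\paragraph{The distances:}
The metric of $\MM_\pm$ is
\[
(1\mp\kappa u)^2ds^2+du^2+(\Lambda+\gamma_1\pm u\nu_1)^2\norm{dw}^2,
\]
and near $p_0$ the last term is at least $\frac14\norm{dy}^2$. For small $h$,
\[
J:=\int_{-\ell}^\ell\kappa(s)u(s,0)\,ds\ \ge\ 2\ell\,(1-\eta)^{k+5}LK_k(2h/\pi)^k,\qquad J=O(\ell h^k).
\]
Since $\partial_su=O(h^{k-1/2})$, the path $y=0$ shows that
\[
\rho_{\MM_+}(r,r')\le2\ell-J+o(\ell h^k),\qquad\rho_{\MM_-}(r,r')\le2\ell+J+o(\ell h^k).
\]
In particular, a shortest path from $r$ to $r'$ in $\MM_-$ stays near $p_0$. If it reached $\norm y\ge h^{5/4}$, then by Minkowski's inequality its length would be at least
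\[
\big(4\ell^2(1-O(h^k))^2+h^{5/2}\big)^{1/2}\ge2\ell(1+h^{3/2}/10).
\]
This contradicts the preceding bound, as $k\ge2$. So $\norm y<h^{5/4}$ along the path, where $u(s,y)=u(s,0)+O(h^{k+1/4})$. Keeping only the first term of the metric, we obtain
\[
\rho_{\MM_-}(r,r')\ge2\ell+J-o(\ell h^k).
\]
By \eqref{eq:twopoint}, $\err(\mathfrak B_k(L),h)\ge J/(2\ell)-o(h^k)$. Letting $h\to0$ and then $\eta\to0$ completes the proof.\qed

\appendix
\section{Polynomial Estimates That Are Uniform in the Degree}\label{app}

This appendix derives Lemmas \ref{lem:stable} and \ref{lem:jackson} from classical univariate results. Recall that if a polynomial $F$ of degree at most $n$ is bounded by $1$ on $[-1,1]$, then $\abs{F'(0)}\le n$ (Bernstein) and $\abs{F(t)}\le(2\abs t)^n$ for $\abs t\ge1$ (Chebyshev); see \cite{Cheney}.

\subsection{Proof of Lemma \ref{lem:stable}}

It suffices to treat scalar polynomials, and then to sum squares over the coordinates. Write $\omega=V^m\beta$, with $V=(1-\norm x^2/a^2)_+$ and $\beta=(1+\norm x^2/h^2)^{-d/2}$.

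We first show that for $F=V^m\psi$, with $\psi\in\Pi_{2m}^d$ and $S=\max\abs F$,
\begin{equation}\label{eq:norming}
\norm{\nabla F}\le\frac S{4h}\ \text{ on }\RR^d,\qquad S\le2\max_i\abs{F(x_i)} .
\end{equation}
Rescale so that $a=1$. On $B_{1/2}(0)$ we have $\abs\psi\le(4/3)^mS$. Chebyshev's inequality on lines through the origin gives $\abs\psi\le8^{2m}(4/3)^mS\le86^mS$ on $B_2(0)$. By Bernstein's inequality, $\norm{\nabla\psi}\le2m\,86^mS$ on $B_1(0)$. Where $0<V\le1/100$, it follows that
\[
\norm{\nabla F}\le V^m\norm{\nabla\psi}+2mV^{m-1}\abs\psi\le202\,mS .
\]
A point with $V\ge1/100$ is at distance at least $1/200$ from the boundary of the unit ball, on which $F$ is a polynomial of degree at most $4m$. There Bernstein's inequality gives $\norm{\nabla F}\le800\,mS$. In the original scale, $\norm{\nabla F}\le800\,mS/a=S/(4h)$ everywhere. A maximum point of $\abs F$ has a site within $2h$, and $\abs F\ge S/2$ at that site. This proves \eqref{eq:norming}.

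Next we localize. Let $j$ be the largest odd integer with $2d(j-1)\le m$, so that $j\ge m/(4d)$, and put
\[
\mathcal K(x)=\Big(\frac{\sin(j\arcsin t)}{jt}\Big)^{2d},\qquad t=\frac{\norm x}{2a}.
\]
The expression in parentheses is an even polynomial in $t$ of degree $j-1$. So $\mathcal K\in\Pi_m^d$, $\mathcal K(0)=1$ and $\nabla\mathcal K(0)=0$. For $\norm x\le2a$,
\[
0\le\mathcal K(x)\le\min(1,(jt)^{-1})^{2d}\le C(1+\norm x/h)^{-2d}.
\]
For $\norm z\le a$, apply \eqref{eq:norming} with $\psi=\phi\,\mathcal K(\cdot-z)$. We obtain
\[
\abs{(V^m\phi)(z)}+h\norm{\nabla(V^m\phi)(z)}\le C\max_i\abs{(V^m\phi)(x_i)}\,(1+\norm{x_i-z}/h)^{-2d}.
\]
Since $h\norm{\nabla\beta}\le C\beta$ and $\beta(z)\le C\beta(x_i)(1+\norm{x_i-z}/h)^d$, this implies
\begin{equation}\label{eq:local}
\abs{(\omega\phi)(z)}^2+h^2\norm{\nabla(\omega\phi)(z)}^2\le C\sum_i\abs{(\omega\phi)(x_i)}^2(1+\norm{x_i-z}/h)^{-2d}.
\end{equation}
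For $\norm z>a$ the left-hand side vanishes. Inequality \eqref{eq:local} shows that $\norm\cdot_X$ is a norm, and at $z=0$ it bounds $\phi(0)$. By separation and $2d>d$, we have $\sum_l(1+\norm{x_l-y}/h)^{-2d}\le C$ for all $y$. With $y=0$ this gives $\sum\omega(x_l)^2\le C$. With $y=x_i$ it gives the derivative bound, after summing \eqref{eq:local} over $z\in X$.\qed

\subsection{Proof of Lemma \ref{lem:jackson}}

Let $E_n(F)$ be the error of best uniform approximation of degree $n$ on $[-1,1]$. By Jackson's theorem \cite[Chapter 4, Section 6]{Cheney}, $E_n(F)$ is at most the modulus of continuity of $F$ at $\pi/(n+1)$, and $E_n(F)\le\frac\pi{2(n+1)}E_{n-1}(F')$. Iterating and rescaling to $[-2a,2a]$, we get for $n\ge2k$
\begin{equation}\label{eq:jackson}
E_n(F)\le\Big(\frac{2\pi a}n\Big)^k\sup_{\abs{t-t'}\le4\pi a/n}\abs{F^{(k)}(t)-F^{(k)}(t')}.
\end{equation}
The de la Vall\'ee Poussin operator $\mathcal V$ is the mean of the Chebyshev partial sums of orders $n,\dots,2n-1$. It has norm at most $3$ and reproduces polynomials of degree $n$, so $\abs{F-\mathcal VF}\le4E_n(F)$. Let $\mathcal V_i$ be this operator acting on the $i$th variable. Then
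\[
I-\mathcal V_1\cdots\mathcal V_d=\sum_{i=1}^d\mathcal V_1\cdots\mathcal V_{i-1}(I-\mathcal V_i).
\]

Put $n_0=\lfloor m/(4d)\rfloor$, so that $n_0\ge2k$ and $n_0\ge m/(8d)$. By \eqref{eq:weight}, we can choose $C_0=C_0(d)$ with $4\pi a/n_0\le C_0h$. Let $g_j=\mathcal V_1\cdots\mathcal V_df$ with $n=2^jn_0$. Its total degree is at most $2^jm/2$. By \eqref{eq:jackson} and $k\ge2$,
\[
\norm{f-g_j}\le C4^{-j}(C_0h)^k\Omega\quad\text{on }[-2a,2a]^d .
\]
For vector-valued $f$, this follows by applying the scalar bound to $\langle f,\nu\rangle$ for all unit $\nu$, as the operators are linear. Bernstein's inequality on segments of half-length $a$ now gives
\[
\norm{\DD(g_{j+1}-g_j)}\le C\,\frac{2^jm}a\,4^{-j}(C_0h)^k\Omega\le\frac Ch\,2^{-j}(C_0h)^k\Omega\quad\text{on }\overline B_a(0).
\]
Summing over $j\ge0$ shows that $g=g_0$ has the required properties.\qed

\end{document}
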